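\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem*{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{The Maximax Minimax Quotient and the Quantitative Resilience\\ of Linear Systems with Drift}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a linear system in $\R^n$ that loses control authority over some actuators, assuming that the input sets are compact and convex and that the remaining actuators strictly overpower the lost ones. Its slowdown $\kappa$ is the worst ratio between the times needed to reach the origin after and before the loss. Without drift, $\kappa$ is the maximum $r$ of the Maximax Minimax Quotient of Bouvier and Ornik. With drift, we prove that $\kappa$ is finite if and only if the lost actuators excite no exponentially unstable mode, and that in this case $r\le\kappa\le\frac{\pi^2}{4}n^2r$. For each such pair of input sets we determine, up to an absolute constant factor, the supremum of the finite values of $\kappa-1$ over all drifts. For symmetric box constraints and real nonpositive eigenvalues we find the worst slowdown exactly. Every controllable system of this last class with a single input direction has precisely that slowdown.
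\end{abstract}

\noindent\textbf{AMS Classification:} 49K35; 49N70; 93B03; 41A17

\section{Introduction}

Resilient control asks what a system can still accomplish once some of its actuators produce arbitrary outputs within their range. Its basic performance index, the quantitative resilience of Bouvier, Xu and Ornik \cite{driftless}, is the reciprocal of the largest factor $\kappa$ by which the malfunction lengthens the minimal time to the target. We call $\kappa$ the \emph{slowdown}. For a driftless system, $\kappa$ is the maximum $r$ of the Maximax Minimax Quotient. When one actuator is lost, Bouvier and Ornik \cite{MMQ} showed that this maximum is reached along the direction of that actuator.

This approach extends to integrators starting at rest \cite{integrators}, but it needs reach times that are homogeneous in the state, a property that a general drift destroys. Evaluating $\kappa$ for linear systems with drift is Problem~2 of \cite{ECC} and Problem~3 of \cite{Automatica}. The best estimates known to us are the Lyapunov bounds of these two papers. Their upper bounds on $\kappa$ require a Hurwitz drift and full actuation, and they depend on the conditioning of a Lyapunov pair. They do not cover chains of integrators, undamped oscillators or underactuated systems.

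We show that the driftless quotient $r$ still governs the problem. Assume that the input sets are compact and convex, and that the remaining actuators strictly overpower the lost ones. Then either the lost actuators excite an exponentially unstable mode and $\kappa=\infty$, or
\[
 r\le\kappa\le\frac{\pi^2}{4}\,n^2r .
\]
The bound does not involve the entries of the drift matrix or the number of lost actuators, and it needs neither symmetry nor full actuation. A refined version has the optimal order jointly in $n$ and $r$, for every pair of input sets. We also obtain exact values under symmetric box constraints. They apply to all controllable systems with one input direction and real nonpositive eigenvalues, and to all harmonic oscillators with nonnegative damping. In both classes $\kappa$ turns out not to depend on the eigenvalues.

Our method is to translate the problem into an extrapolation inequality for exponential sums, a subject that goes back to Tur\'an and Hal\'asz \cite{Turan}. For sums of $k$ exponentials whose exponents have nonnegative real parts, K\'os \cite{Kos} proved $|\phi(0)|\le Ck^2\int_0^1|\phi|$. Erd\'elyi \cite{Erdelyi} obtained $C=\pi^2/4$ for imaginary exponents, building on Denisov's use of the polynomials of \cite{LSV}. Also for imaginary exponents, Zhang \cite{Zhang} recently bounded the growth at distance $\delta\le1$ from the interval by $O(k)e^{O(k\sqrt\delta)}$ times the $L^2$ norm. We need an $L^1$ inequality of this kind for families of sums with complex exponents, and we derive it from the construction of Hal\'asz and Denisov. Our exact results use the comparison technique of Pinkus and Smith, as presented in \cite{BE,Erdelyi}.

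Section~\ref{sec:prelim} gives a dual formula for $\kappa$ and a causal controller. Section~\ref{sec:main} states the main theorems and deduces them from lemmas. The general lemmas are proved in Section~\ref{sec:lemmas}, and those behind the exact values in Section~\ref{sec:comparison}. Section~\ref{sec:example} treats three examples.

\emph{Notation:} The support function of a compact set $S\subset\R^n$ is $h_S(a):=\max_{s\in S}\langle a,s\rangle$. We call $S$ \emph{symmetric} if $S=-S$. A \emph{zonotope} is an affine image of a cube. Sums and differences of sets are elementwise, so that $X-X=\{x-x':x,x'\in X\}$. All input signals are measurable.

\section{Preliminaries}\label{sec:prelim}

Let $A\in\R^{n\times n}$ and consider
\begin{equation}\label{eq:system}
 \dot\xi(t)=A\xi(t)+x(t)+y(t),\qquad \xi(0)=\xi_0,\qquad x(t)\in X,\quad y(t)\in Y .
\end{equation}
Here $x$ is the contribution of the lost actuators and $y$ that of the remaining ones. In \cite{ECC,Automatica}, $X$ and $Y$ are linear images of boxes. The following hypothesis is in force throughout.

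\begin{assumption}\label{ass}
The sets $X$ and $Y$ are compact and convex, $X$ has more than one point, and $-X$ lies in the interior of $Y$ relative to $V:=\operatorname{span}Y$.
\end{assumption}

For $V=\R^n$ the last condition is the hypothesis $-X\subset Y^\circ$ of \cite{MMQ}.

\begin{definition}
The \emph{nominal} and \emph{malfunctioning reach times} and the \emph{slowdown} are
\begin{gather*}
 T_N(\xi_0):=\inf_{x(\cdot),\,y(\cdot)}\{T\ge0:\xi(T)=0\},\qquad
 T_M(\xi_0):=\sup_{x(\cdot)}\ \inf_{y(\cdot)}\{T\ge0:\xi(T)=0\},\\
 \kappa:=\sup\big\{T_M(\xi_0)/T_N(\xi_0):0<T_N(\xi_0)<\infty\big\}.
\end{gather*}
\end{definition}

Thus $1/\kappa$ is the quantitative resilience of \cite{ECC,Automatica}, taken over the states that the nominal system can bring to the origin. Another target $\xi_1$ is handled by replacing $Y$ with $Y+A\xi_1$, provided that Assumption~\ref{ass} holds for the translated set.

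For a unit vector $d\in V$, the Maximax Minimax Quotient \cite{MMQ} and its supremum are
\[
 r_{X,Y}(d):=\frac{\max_{x\in X,\,y\in Y}\{\|x+y\|:x+y\in\R^+d\}}{\inf_{x\in X}\max_{y\in Y}\{\|x+y\|:x+y\in\R^+d\}},\qquad r:=\sup_d\, r_{X,Y}(d).
\]
We will work with the dual maximax, the dual minimax, and their difference:
\[
 h(a):=\max_{x\in X}\max_{y\in Y}\langle a,x+y\rangle,\qquad
 g(a):=\min_{x\in X}\max_{y\in Y}\langle a,x+y\rangle,\qquad w:=h-g=h_{X-X}.
\]
These functions are continuous and positively homogeneous. They depend only on the orthogonal projection $\Pi a$ of $a$ onto $V$. The function $w$ is a nonzero seminorm, and $g>0$ on $V\setminus\{0\}$.

\begin{proposition}\label{prop:r}
We have $r=\max_{a\in V\setminus\{0\}}h(a)/g(a)$. Consequently $1<r<\infty$, the inequality $w\le(r-1)g$ holds on $\R^n$, and some $\eta\in V\setminus\{0\}$ satisfies $w(\eta)=(r-1)g(\eta)$.
\end{proposition}
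\begin{proof}
The numerator of $r_{X,Y}(d)$ is the largest $s$ with $sd\in X+Y$. Each set $x+Y$ is compact, convex and contains $0$. Hence the denominator is the largest $s$ with $sd\in Z:=\bigcap_{x\in X}(x+Y)$. For $t>0$, the inequality $r\le t$ is therefore equivalent to $\frac1t(X+Y)\subset Z$, that is, to $\frac1t(X+Y)-X\subset Y$. In terms of support functions, this says $h(a)/t\le h_Y(a)-h_X(-a)=g(a)$ for all $a$.
\end{proof}

We fix such a vector $\eta$. The drift enters through the set of rescaled adjoint trajectories
\[
 \mathcal A:=\big\{f:t\mapsto e^{-A^\top Tt}a\ \big|\ a\in\R^n,\ T>0\big\}.
\]
We use a classical fact \cite{HL}. If $S$ is compact and convex and $I$ is a compact interval, then the integrals $\int_Ie^{-At}s(t)\,dt$ with $s(t)\in S$ form a compact convex set, whose support function is $a\mapsto\int_Ih_S(e^{-A^\top t}a)\,dt$.

\begin{theorem}\label{thm:dual}
Under Assumption~\ref{ass}, for any $A$ and any $K\ge1$, we have $\kappa\le K$ if and only if
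\begin{equation}\label{eq:dual}
 \int_0^1w(f(t))\,dt\le\int_1^Kg(f(t))\,dt\qquad\text{for all }f\in\mathcal A .
\end{equation}
\end{theorem}
\begin{proof}
The inequality in \eqref{eq:dual} is equivalent to $\int_0^1h(f)\le\int_0^Kg(f)$. Also, $\xi(T)=0$ is equivalent to $-\xi_0=\int_0^Te^{-At}(x+y)\,dt$.

Assume \eqref{eq:dual}. Suppose that the nominal system reaches $0$ from $\xi_0$ at time $T>0$, and fix any signal $x(\cdot)$. As $y(\cdot)$ varies, $\int_0^{KT}e^{-At}(x+y)\,dt$ describes a compact convex set. With $f(t)=e^{-A^\top Tt}a$, its support function at $a$ is at least
\[
 T\int_0^Kg(f)\ \ge\ T\int_0^1h(f)\ \ge\ \langle a,-\xi_0\rangle .
\]
The set therefore contains $-\xi_0$. Thus $T_M(\xi_0)\le KT$, and $\kappa\le K$.

Now assume that $f(t)=e^{-A^\top Tt}a$ violates \eqref{eq:dual}. Then $\int_0^1h(f)>\int_0^{K'}g(f)$ for some $K'>K$. There is a state $\xi_0$ with $T_N(\xi_0)\le T$ and $\langle a,-\xi_0\rangle=T\int_0^1h(f)>0$. Choose a measurable $x(t)\in X$ minimizing $\langle e^{-A^\top t}a,\cdot\rangle$. Since $g\ge0$, for every $y(\cdot)$ and every $T'\le K'T$,
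\[
 \Big\langle a,\int_0^{T'}e^{-At}(x+y)\,dt\Big\rangle\le T\int_0^{K'}g(f)<\langle a,-\xi_0\rangle .
\]
Hence $T_M(\xi_0)\ge K'T$, and $\kappa\ge K'>K$.
\end{proof}

In the definition of $T_M$, the signal $y$ may depend on the future of $x$. The upper bounds of Theorems~\ref{thm:main} and~\ref{thm:exact} will not need this information. They come from the following inequality for nonnegative functions $F$:
\begin{equation}\label{eq:comp}
 (r-1)\int_0^1F(t)\,dt\le\int_1^KF(t)\,dt .
\end{equation}

\begin{proposition}\label{prop:causal}
Let $K>1$, and suppose that $F=w(f)$ satisfies \eqref{eq:comp} for all $f\in\mathcal A$. If the nominal system can reach $0$ from $\xi_0$ at time $T>0$, then the malfunctioning system can do so at time $KT$, with a controller that measures only $\xi(T)$ and the current value of $x$. In particular $\kappa\le K$.
\end{proposition}
\begin{proof}
Let $(x^*,y^*)$ be the nominal input, and apply $y=y^*$ on $[0,T]$. Then
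\[
 -e^{-AT}\xi(T)=\int_0^Te^{-At}\big(x^*(t)-x(t)\big)\,dt,\qquad x^*(t)-x(t)\in X-X .
\]
By \eqref{eq:comp} and a comparison of support functions, this vector equals $\int_T^{KT}e^{-At}v(t)\,dt$ for some signal $v$ with values in $\frac1{r-1}(X-X)$. On $[T,KT]$ apply $y=v-x$, cancelling the undesirable input as in \cite{Hajek}. This input lies in $Y$, because $\frac{w(a)}{r-1}+h_X(-a)\le h_Y(a)$ by Proposition~\ref{prop:r}. It yields $\xi(KT)=0$.
\end{proof}

\section{The Quotient Theorem with Drift}\label{sec:main}

\begin{definition}
Let $P$ be the monic polynomial of least degree such that $P(A)v=0$ for all $v\in X-X$. Its roots are the \emph{excited modes}, and $\ell:=\deg P$. Let $\nu$ be the largest $k$ such that $\dim(V+AV+\dots+A^{k-1}V)=k\dim V$.
\end{definition}

The excited modes are eigenvalues of $A$. For a controllable system, $\nu$ is the smallest controllability index. Since $X-X\subset V$, we have $1\le\nu\le\ell\le n$. For $\varepsilon>0$ set
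\[
 \Phi_k(\varepsilon):=\max_{j\in\{1,\dots,k\}}\ \frac{k^2}{j^2}\,\varepsilon^{1/j}.
\]
This function is nondecreasing in $k$. It equals $k^2\varepsilon$ for $\varepsilon\ge1/16$ and $\varepsilon^{1/k}$ for $\varepsilon\le e^{-2k}$. In between, it is of order $k^2/\log^2(1/\varepsilon)$.

\begin{theorem}[Quotient Theorem with Drift]\label{thm:main}
Under Assumption~\ref{ass}, $\kappa$ is finite if and only if no excited mode has a positive real part. In that case
\[
 r\le\kappa\le\frac{\pi^2}{4}\,\ell^2r\qquad\text{and}\qquad
 \frac1{16}\,\Phi_\nu(r-1)\le\kappa-1\le25\,\Phi_\ell(r-1).
\]
The causal controller of Proposition~\ref{prop:causal} meets both upper bounds.
\end{theorem}
\begin{proof}
If an excited mode has a positive real part, then $\kappa=\infty$ by Lemma~\ref{lem:unstable}. Otherwise, take $f(t)=e^{-A^\top Tt}a$. For $v\in X-X$, the function $\phi_v(t):=\langle f(t),v\rangle$ solves $P\big(-\frac1T\frac{d}{dt}\big)\phi_v=0$. This equation has order $\ell$, does not depend on $v$, and its characteristic roots have nonnegative real parts. Hence $w(f)=\max_v|\phi_v|$ is an envelope of order $\ell$, in the sense of Section~\ref{sec:lemmas}. By Lemma~\ref{lem:upper}, it satisfies \eqref{eq:comp} for $K=\frac{\pi^2}4\ell^2r$ and for $K=1+25\Phi_\ell(r-1)$. Proposition~\ref{prop:causal} gives the upper bounds.

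The constant polynomial $1$ violates \eqref{eq:comp} for $1<K<r$. For $1<K<1+\frac1{16}\Phi_\nu(r-1)$, Lemma~\ref{lem:test} provides a polynomial of degree less than $\nu$ that is nonnegative on $[0,K]$ and violates \eqref{eq:comp}. In both cases $\kappa>K$ by Lemma~\ref{lem:realize}, which gives the lower bounds.
\end{proof}

To state the exact values, let $K_k(r)$ be the least $K\ge1$ such that $F=|p|$ satisfies \eqref{eq:comp} for all real polynomials $p$ of degree less than $k$. It is finite by Lemma~\ref{lem:upper}, and it is nondecreasing in $k$.

\begin{theorem}\label{thm:exact}
Under Assumption~\ref{ass}, the following statements hold.
\begin{enumerate}[(i)]
\item Suppose that $X$ is a zonotope and that no excited mode has a positive real part. If all excited modes are real, or if $\ell\le2$, then $\kappa\le K_\ell(r)$.
\item If $X$ and $Y$ are symmetric, then $\kappa\ge K_\nu(r)$.
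\item The equations
\begin{equation}\label{eq:powers}
 2\sum_{j=1}^{k-1}(-1)^{j-1}t_j^{\,i}+(-1)^{k-1}K^i=r,\qquad i=1,\dots,k,
\end{equation}
have exactly one solution with $1<t_1<\dots<t_{k-1}<K$, and in this solution $K=K_k(r)$. In particular, $K_1(r)=r$ and $K_2(r)=r+\sqrt{2r(r-1)}$.
\end{enumerate}
If the hypotheses of (i) and (ii) hold and $\nu=\ell$, then $\kappa=K_\ell(r)$.
\end{theorem}
\begin{proof}
Write $X=x_0+\sum_i[-\frac12,\frac12]c_i$. Then $c_i\in X-X$ and $w(f)=\sum_i|\phi_{c_i}|$, with $\phi_v$ as in the previous proof. By Lemmas~\ref{lem:real} and~\ref{lem:two}, each term satisfies \eqref{eq:comp} for $K=K_\ell(r)$. So does the sum, and Proposition~\ref{prop:causal} gives (i). For $1<K<K_\nu(r)$, there is a polynomial $p$ of degree less than $\nu$ such that $|p|$ violates \eqref{eq:comp}. Lemma~\ref{lem:realize} then gives (ii). Statement (iii) is Lemma~\ref{lem:powers}.
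\end{proof}

The equality $\nu=\ell$ holds for two important classes.
\begin{itemize}
\item Controllable systems with $\dim V=1$, for which $\nu=\ell=n$.
\item Systems $Q(\frac d{dt})\theta=x+y$, with $\theta$ a vector and $Q$ a monic scalar polynomial of degree $k$. With the state $\xi=(\theta,\dots,\theta^{(k-1)})$, they have $P=Q$ and $\nu=\ell=k$.
\end{itemize}
On these classes Theorem~\ref{thm:main} determines every finite value of $\kappa-1$ within an absolute constant factor, even for complex modes and nonsymmetric input sets. When $\nu<\ell$, the slowdown can depend on the drift in other ways. The next theorem exhibits both extremes for arbitrary input sets.

\begin{theorem}\label{thm:extremal}
Let $X$ and $Y$ satisfy Assumption~\ref{ass}.
\begin{enumerate}[(i)]
\item If $e^{At}(X+Y)\subset X+Y$ for all $t\ge0$, then $\kappa=r$.
\item For each $k\in\{1,\dots,n\}$ there is a nilpotent drift $A_k$ with $\ell=k$ and $\kappa-1\ge\frac1{16}\Phi_k(r-1)$. If $X$ is a symmetric zonotope and $Y$ is symmetric, this drift has $\kappa=K_k(r)$.
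\end{enumerate}
\end{theorem}
\begin{proof}
(i) The hypothesis says that $h(e^{A^\top t}a)\le h(a)$ for $t\ge0$. Hence $h(f)$ is nondecreasing for every $f\in\mathcal A$. By Proposition~\ref{prop:r}, $\int_0^1h(f)\le\frac1r\int_0^rh(f)\le\int_0^rg(f)$. Theorem~\ref{thm:dual} gives $\kappa\le r$, and Theorem~\ref{thm:main} gives $\kappa\ge r$.

(ii) Complete $\eta_0:=\eta$ to a basis $\eta_0,\dots,\eta_{n-1}$ of $\R^n$, and define $A_k$ by
\begin{equation}\label{eq:Ak}
 -A_k^\top\eta_j=\eta_{j-1}\quad\text{for }1\le j<k,\qquad A_k^\top\eta_j=0\quad\text{for the other }j .
\end{equation}
Then $A_k^k=0$. Moreover $\langle\eta_{k-1},(-A_k)^{k-1}v\rangle=\langle\eta,v\rangle$, which is nonzero for some $v\in X-X$ because $w(\eta)>0$. Thus $\ell=k$. The first lower bound follows from Lemmas~\ref{lem:realize} and~\ref{lem:test}. In the symmetric zonotope case, Lemma~\ref{lem:realize} gives $\kappa\ge K_k(r)$ and Theorem~\ref{thm:exact}(i) gives the reverse inequality.
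\end{proof}

For each pair $X,Y$, the supremum of the finite values of $\kappa-1$ over all drifts therefore lies between $\frac1{16}\Phi_n(r-1)$ and $25\Phi_n(r-1)$. In particular, the order $n^2$ cannot be improved. For symmetric box constraints, the maximum of $\kappa$ over drifts with real nonpositive eigenvalues is exactly $K_n(r)$.

\section{Supporting Lemmata}\label{sec:lemmas}

The first three lemmas provide the lower bounds.

\begin{lemma}\label{lem:unstable}
If an excited mode has a positive real part, then $\kappa=\infty$.
\end{lemma}
\begin{proof}
Let $\Pi_+$ be the real spectral projector of $A$ for the eigenvalues with positive real part. If $X-X$ were contained in $\ker\Pi_+$, then $P$ would divide the minimal polynomial of $A$ restricted to $\ker\Pi_+$, contrary to the hypothesis. So $\Pi_+v\ne0$ for some $v\in X-X$. Set $a:=\Pi_+^\top\Pi_+v$. Then $w(a)\ge\langle a,v\rangle>0$, and $e^{-A^\top t}a$ decays exponentially as $t\to\infty$. For large $T$ we thus have
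\[
 \int_0^Tw(e^{-A^\top t}a)\,dt>\int_T^\infty g(e^{-A^\top t}a)\,dt ,
\]
so \eqref{eq:dual} fails for every $K$.
\end{proof}

\begin{lemma}\label{lem:realize}
Let $K>1$, and let $p$ be a real polynomial such that $|p|$ violates \eqref{eq:comp}. Assume either that $p\ge0$ on $[1,K]$, or that $X$ and $Y$ are symmetric. If $\deg p<\nu$, then $\kappa>K$. The same conclusion holds if $\deg p<k$ and $A$ is the matrix $A_k$ of \eqref{eq:Ak}.
\end{lemma}
\begin{proof}
Write $p(t)=\sum_jp_jt^j$. Under either assumption, $g(p(t)\eta)=|p(t)|g(\eta)$ on $[1,K]$. Also $w(p(t)\eta)=(r-1)|p(t)|g(\eta)$. Thus the function $p(t)\eta$ strictly violates the inequality in \eqref{eq:dual}. By Theorem~\ref{thm:dual}, it suffices to approximate it uniformly on $[0,K]$ by functions $\Pi f$ with $f\in\mathcal A$.

Suppose that $\deg p<\nu$. The map $(v_0,\dots,v_{\nu-1})\mapsto\sum_i(-A)^iv_i$ is injective on $V^\nu$. Its transpose $a\mapsto\big(\Pi(-A^\top)^ia\big)_{0\le i<\nu}$ therefore maps $\R^n$ onto $V^\nu$. For $j<\nu$, choose $a_j$ whose image has $j$th component $j!\,\eta$ and all other components zero. Then
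\[
 \Pi e^{-A^\top Tt}\sum_jp_jT^{-j}a_j=p(t)\eta+O(T)\qquad\text{as }T\to0 .
\]
Suppose instead that $A=A_k$ and $\deg p<k$. For $j<k$ we have $e^{-A^\top Tt}\eta_j=\sum_{i\le j}\frac{(Tt)^i}{i!}\eta_{j-i}$. Hence
\[
 e^{-A^\top Tt}\sum_jp_j\,j!\,T^{-j}\eta_j=p(t)\eta+O(1/T)\qquad\text{as }T\to\infty .\qedhere
\]
\end{proof}

Below we repeatedly substitute $1+(K-1)t$ for $t$. This puts \eqref{eq:comp} in the form
\begin{equation}\label{eq:delta}
 (r-1)\int_{-\delta}^0F\le\int_0^1F,\qquad\delta:=\frac1{K-1}.
\end{equation}

\begin{lemma}\label{lem:test}
If $1<K<1+\frac1{16}\Phi_k(r-1)$, then some polynomial of degree less than $k$ is nonnegative on $[0,K]$ and violates \eqref{eq:comp}.
\end{lemma}
\begin{proof}
We use the form \eqref{eq:delta}. By hypothesis, some $j\in\{1,\dots,k\}$ satisfies $\big(k^2\delta/(16j^2)\big)^j>1/(r-1)$. Put $m:=\lfloor k/j\rfloor\ge k/(2j)$ and $m':=\lceil m/2\rceil$. With $\mathcal T_m$ and $L_i$ the Chebyshev and Legendre polynomials, define
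\[
 Q(t):=\frac{1+\mathcal T_m(1-2t)}2,\qquad R(t):=\frac1{m'}\sum_{i=0}^{m'-1}(2i+1)L_i(1-2t),\qquad p:=Q^{j-1}R^2 .
\]
Then $\deg p\le jm-1<k$. On $[0,1]$ we have $0\le Q\le1$, and $\int_0^1R^2=1$ by orthogonality. So $p\ge0$ there and $\int_0^1p\le1$. For $s\ge0$ we have $\mathcal T_m(1+2s)\ge1+2m^2s$ and $L_i(1+2s)\ge1$. Hence $Q(-s)\ge m^2s$ and $R(-s)\ge m/2$, so that $p(-s)\ge0$ and
\[
 \int_{-\delta}^0p\ \ge\ \frac{(m^2\delta)^j}{4j}\ \ge\ \Big(\frac{m^2\delta}4\Big)^j\ \ge\ \Big(\frac{k^2\delta}{16j^2}\Big)^j>\frac1{r-1}.\qedhere
\]
\end{proof}

We turn to the upper bounds. For a list $\Lambda=(\lambda_1,\dots,\lambda_k)$ of complex numbers, possibly repeated, let $E_\Lambda$ be the space of solutions of $\prod_j(\frac d{dt}-\lambda_j)\phi=0$.

\begin{definition}
An \emph{envelope of order $k$} is a function $F(t)=\max_{\phi\in\mathcal C}|\phi(t)|$, where $\mathcal C$ is a nonempty compact subset of $E_\Lambda$ and the $k$ entries of $\Lambda$ have nonnegative real parts.
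\end{definition}

Envelopes are continuous. An increasing affine change of variable transforms an envelope into an envelope of the same order.

\begin{lemma}\label{lem:extrapolation}
Let $F$ be an envelope of order $k$, let $\delta>0$, and set $c:=\pi^2k^2/4$. Then
\[
 \int_{-\delta}^0F\ \le\ \min\bigg\{\big(2e(1+\delta)\big)^k,\ \sum_{j\ge1}\frac{(c\delta)^j}{j!\,(j-1)!}\bigg\}\int_0^1F .
\]
\end{lemma}
\begin{proof}
Fix an integer $J\ge k$ and set $z_j:=e^{\lambda_j/J}$, so that $|z_j|\ge1$. Let $\Psi(z)=1+\sum_{i\ge1}\psi_iz^i$ be a polynomial of degree at most $J$ that is divisible by $\prod_j(z-z_j)$. The entire function $\Psi(e^{\lambda/J})$ is then divisible by $\prod_j(\lambda-\lambda_j)$. Therefore $\Psi$, evaluated at the shift $\phi\mapsto\phi(\cdot+1/J)$, annihilates $E_\Lambda$.

Write $1/\Psi(z)=\sum_{i\ge0}b_iz^i$ near $0$. For $m\ge1$,
\[
 \Psi(z)\sum_{i=0}^{m-1}b_iz^i=1+z^m\sum_{j=0}^{J-1}G_{m,j}z^j,\qquad G_{m,j}:=\sum_{i=0}^{m-1}b_i\psi_{m+j-i}.
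\]
This multiple of $\Psi$ also annihilates $E_\Lambda$. Hence $\phi(t-m/J)=-\sum_jG_{m,j}\,\phi(t+j/J)$ for all $\phi\in E_\Lambda$ and all $t$, and so
\[
 F(t-m/J)\le\max_j|G_{m,j}|\ \sum_{j=0}^{J-1}F(t+j/J).
\]
Integrating over $t\in[0,1/J]$ and summing over $m\le\bar m:=\lceil J\delta\rceil$ gives
\begin{equation}\label{eq:discrete}
 \int_{-\delta}^0F\le\Gamma\int_0^1F,\qquad\Gamma:=\sum_{m=1}^{\bar m}\max_j|G_{m,j}| .
\end{equation}

\emph{First bound.} Following Tur\'an, take $J=k$ and $\Psi(z)=\prod_j(1-z/z_j)$. Then $\sum_i|\psi_i|\le2^k$ and $|b_i|\le\binom{i+k-1}{k-1}$. Since $\bar m+k-1\le k(1+\delta)$,
\[
 \Gamma\le2^k\sum_{m=1}^{\bar m}\binom{m+k-2}{k-1}=2^k\binom{\bar m+k-1}k\le\big(2e(1+\delta)\big)^k .
\]

\emph{Second bound.} We use a theorem of Lachance, Saff and Varga \cite{LSV}, also stated in \cite[Section~1]{Erdelyi}. For each integer $q\ge1$ there is a polynomial $H$ of degree at most $q$ with
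\[
 H(0)=1,\qquad H(1)=0,\qquad\max_{|z|\le1}|H(z)|\le\Big(\sec\frac{\pi}{2q+2}\Big)^{q+1}.
\]
We may assume that $H$ has no zero in the open unit disc. Indeed, replacing a factor $1-z/\zeta$ with $|\zeta|<1$ by $1-\bar\zeta z$ preserves the first two conditions and multiplies $|H|$ by $|\zeta|$ on the unit circle. Take
\[
 J:=kq,\qquad\Psi(z):=\prod_{j=1}^kH(z/z_j),\qquad\beta:=k(q+1)\log\sec\frac\pi{2q+2}.
\]
On the open disc, $\Psi$ has no zero and $|\Psi|\le e^\beta$. Hence $e^\beta-\Psi$ and $\beta-\log\Psi$ have nonnegative real parts there, where $\log\Psi(0)=0$. By Carath\'eodory's inequality, the nonconstant Taylor coefficients of such a function have modulus at most twice its real part at $0$. Thus $|\psi_i|\le2(e^\beta-1)$ for $i\ge1$, and the coefficients of $-\log\Psi$ have modulus at most $2\beta$.

It follows that $1/\Psi$ is majorized coefficientwise by $\exp\big(2\beta z/(1-z)\big)$. Dividing this majorant by $1-z$ and extracting the coefficient of $z^{m-1}$ yields
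\[
 \sum_{i=0}^{m-1}|b_i|\le\sum_{j\ge0}\frac{(2\beta)^j}{j!}\binom{m-1}j .
\]
Only coefficients $\psi_i$ with $i\ge1$ occur in $G_{m,j}$. Therefore
\[
 \Gamma\le2(e^\beta-1)\sum_{j\ge0}\frac{(2\beta)^j}{j!}\binom{\bar m}{j+1}\le\frac{e^\beta-1}\beta\sum_{j\ge1}\frac{(2\beta\bar m)^j}{j!\,(j-1)!}.
\]
As $q\to\infty$ we have $\beta\sim\pi^2k/(8q)$, so $\beta\to0$ and $2\beta\bar m\to c\delta$. The second bound now follows from \eqref{eq:discrete}.
\end{proof}

\begin{lemma}\label{lem:upper}
Every envelope of order $k$ satisfies \eqref{eq:comp} for $K=\frac{\pi^2}4k^2r$ and for $K=1+25\Phi_k(r-1)$.
\end{lemma}
\begin{proof}
First let $K=cr$, with $c=\pi^2k^2/4>1$. Dividing the inequality of Lemma~\ref{lem:extrapolation} by $\delta$ and letting $\delta\to0$ gives $F(0)\le c\int_0^1F$ for every envelope of order $k$. After a change of variable, $W(t):=\int_t^KF$ satisfies $-W'(t)\le cW(t)/(K-t)$ for $t<K$. So $W(t)(K-t)^{-c}$ is nondecreasing. By Bernoulli's inequality,
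\[
 W(1)\ge(1-1/K)^cW(0)\ge(1-1/r)W(0),
\]
which is \eqref{eq:comp}.

Now let $K=1+25\Phi_k(\varepsilon)$, with $\varepsilon:=r-1$, and put $\delta:=1/(K-1)$. By the definition of $\Phi_k$,
\begin{equation}\label{eq:small}
 \big(25k^2\delta/j^2\big)^j\le1/\varepsilon\qquad\text{for }j=1,\dots,k .
\end{equation}
In view of \eqref{eq:delta}, we must show that the minimum in Lemma~\ref{lem:extrapolation} is at most $1/\varepsilon$. If $\delta\ge0.28$, then $2e(1+\delta)\le25\delta$, and the case $j=k$ of \eqref{eq:small} suffices.

If $\delta<0.28$, set $u_j:=j(c\delta)^j/(j!)^2$. We have $(j!)^2\ge2\pi j(j/e)^{2j}$ and $e^2\pi^2/100<3/4$. So \eqref{eq:small} gives $u_j\le(3/4)^j/(2\pi\varepsilon)$ for $j\le k$. For $j\ge k$,
\[
 \frac{u_{j+1}}{u_j}=\frac{c\delta}{j(j+1)}\le\frac{\pi^2\delta}4<\frac34 ,
\]
so the same estimate holds for all $j$. Hence $\sum_{j\ge1}u_j\le3/(2\pi\varepsilon)<1/\varepsilon$.
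\end{proof}

\section{Comparison of Exponents}\label{sec:comparison}

Theorem~\ref{thm:exact} requires us to compare exponential sums with polynomials without losing a constant. In this section all functions are real-valued and $K>1$. For a real list $\Lambda$ of length $k$, set
\[
 \Theta_\Lambda(K):=\max_{\phi\in E_\Lambda\setminus\{0\}}\frac{\int_0^1|\phi|}{\int_1^K|\phi|}.
\]
We write $\Theta_k(K)$ when $\Lambda=(0,\dots,0)$, that is, for the polynomials of degree less than $k$. The function $\Theta_k$ is continuous and decreasing, and it tends to infinity as $K\to1$. Therefore $K_k(r)>1$ and
\begin{equation}\label{eq:Theta}
 \Theta_k\big(K_k(r)\big)=\frac1{r-1}.
\end{equation}

By Rolle's theorem, a nonzero element of $E_\Lambda$ has at most $k-1$ real zeros, counted with multiplicity. Any $k-1$ distinct points are therefore the only zeros of some element, and these zeros are simple. This has the following standard consequence.

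\medskip
\noindent\textbf{Sign rule.} \emph{Let $\chi\in L^1[0,K]$ be orthogonal to $E_\Lambda$. If $[0,K]$ can be cut into at most $k$ intervals, on each of which $\chi\ge0$ or $\chi\le0$ almost everywhere, then $\chi=0$ almost everywhere.}
\medskip

Indeed, merge adjacent intervals until the signs alternate. Take $\phi\in E_\Lambda$ with simple zeros at the cuts and its remaining zeros outside $[0,K]$. Then $\chi\phi$ has constant sign and integral zero.

\begin{lemma}\label{lem:alternation}
For real $\Lambda$ of length $k$, the maximum $\Theta_\Lambda(K)$ is attained by a function $\phi_*$ that has $k-1$ simple zeros $t_1<\dots<t_{k-1}$ in $(1,K)$ and is positive on $[0,1]$. Moreover,
\begin{equation}\label{eq:orth}
 \int_0^1\phi=\Theta_\Lambda(K)\int_1^K\sgn(\phi_*)\,\phi\qquad\text{for all }\phi\in E_\Lambda .
\end{equation}
\end{lemma}
\begin{proof}
For a measurable $u:[0,1]\to[-1,1]$, let $\gamma_u$ be the maximum of $\int_0^1u\phi\big/\int_1^K|\phi|$, attained at $\phi_u$. Then $\Theta_\Lambda(K)=\sup_u\gamma_u$. The nonnegative function $\phi\mapsto\gamma_u\int_1^K|\phi|-\int_0^1u\phi$ vanishes at $\phi_u$. It is differentiable there, since $\phi_u$ has finitely many zeros. Its derivative must vanish, so
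\[
 \chi_u:=u\,\mathbf 1_{[0,1]}-\gamma_u\sgn(\phi_u)\,\mathbf 1_{(1,K]}
\]
is orthogonal to $E_\Lambda$.

Consider $u\equiv1$. We have $\gamma_1>0$, because $E_\Lambda$ contains a positive function. By the sign rule, $\chi_1$ changes sign at least $k$ times. Hence $\phi_1$ changes sign $k-1$ times in $(1,K)$ and is positive just to the right of $1$. It has no other zero, so it is positive on $[0,1]$.

Suppose that $\gamma_u>\gamma_1$ for some $u$. Changing the signs of $u$ and $\phi_u$ if necessary, assume that $\phi_u<0$ just to the right of $1$. Then $\chi_u+\chi_1$ is nonnegative on $[0,1]$ and has the sign of $-\phi_u$ almost everywhere on $(1,K)$. This contradicts the sign rule. Thus $\Theta_\Lambda(K)=\gamma_1$, and we take $\phi_*=\phi_1$.
\end{proof}

\begin{lemma}\label{lem:real}
If the $k$ entries of $\Lambda$ are real and nonnegative, then $\Theta_\Lambda(K)\le\Theta_k(K)$. Hence $|\phi|$ satisfies \eqref{eq:comp} with $K=K_k(r)$ for every $\phi\in E_\Lambda$.
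\end{lemma}
\begin{proof}
Suppose that the largest entry $\lambda$ of $\Lambda$ is positive, with multiplicity $m$. Let $\Lambda'$ be the list obtained by replacing one copy of $\lambda$ with $0$. Take $\phi_*$ from Lemma~\ref{lem:alternation}, and take $\tilde\phi\in E_{\Lambda'}$ with the same $k-1$ zeros and $\tilde\phi(1)=\phi_*(1)$. The ratio $\rho:=\tilde\phi/\phi_*$ extends to a continuous positive function on $\R$.

The coefficient of $t^{m-1}e^{\lambda t}$ in $\phi_*$ is nonzero. Otherwise $\phi_*$ would belong to the space of a list of length $k-1$, and it could not have $k-1$ zeros without vanishing identically. Consequently $\rho(t)\to0$ as $t\to+\infty$.

The nonzero function $\phi_*-\tilde\phi$ belongs to the space of the list $(\Lambda,0)$, which has length $k+1$. It vanishes at the $k$ points $1,t_1,\dots,t_{k-1}$, so these zeros are simple and there are no others. Thus $1-\rho$ vanishes only at $t=1$, where it changes sign. It follows that $\rho<1$ for $t>1$ and $\rho>1$ for $t<1$. Hence $\Theta_{\Lambda'}(K)\ge\Theta_\Lambda(K)$. After at most $k$ such replacements all entries are $0$. The last assertion follows from \eqref{eq:Theta}.
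\end{proof}

\begin{lemma}\label{lem:two}
Let $\phi(t)=e^{\alpha t}\sin(\omega t+\varphi)$, with $\alpha\ge0$ and $\omega>0$. Then $\int_0^1|\phi|\le\Theta_2(K)\int_1^K|\phi|$. Hence $|\phi|$ satisfies \eqref{eq:comp} with $K=K_2(r)$.
\end{lemma}
\begin{proof}
Since $e^{\alpha t}$ is nondecreasing, we may take $\alpha=0$. The substitution $s=\omega t+\varphi$ maps $[1,K]$ to an interval $[s_1,s_2]$. It suffices to find an affine function $p$ such that
\[
 p(s)\ge|\sin s|\quad\text{for }s\le s_1,\qquad\int_{s_1}^{s_2}|p|\le\int_{s_1}^{s_2}|\sin| .
\]

Suppose first that $|\sin|$ takes the value $1$ in $[s_1,s_2]$. The function $L\mapsto\int_0^L(|\cos|-\frac12)$ is nonnegative on $[0,\infty)$. Indeed, it vanishes at $0$, and its other local minima occur at $L=2\pi/3+j\pi$, $j\ge0$, with values $2-\sqrt3/2-\pi/3+j(2-\pi/2)>0$. Splitting $[s_1,s_2]$ at a point where $|\sin|=1$, we see that the mean of $|\sin|$ on this interval is at least $1/2$. Thus $p(s)=(s_2-s)/(s_2-s_1)$ works.

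Otherwise, after a translation by a multiple of $\pi$, we have $[s_1,s_2]\subset(-\pi/2,\pi/2)$. Set
\[
 \sigma:=\max\{-s_1,s_2\},\qquad\gamma:=\frac{\sin\sigma}\sigma,\qquad p(s):=\gamma(\sigma+s_1-s).
\]
For $s\le s_1$, the number $\sigma':=\sigma+s_1-s$ is at least $\max\{\sigma,|s|\}$. By concavity of $u\mapsto\sin\min\{u,\pi/2\}$ on $[0,\infty)$, we get $|\sin s|\le\sin\min\{\sigma',\pi/2\}\le\gamma\sigma'=p(s)$. As $s$ runs over $[s_1,s_2]$, the number $\sigma+s_1-s$ runs over $[s_1,s_2]$ or $[-s_2,-s_1]$. Hence
\[
 \int_{s_1}^{s_2}|p|=\gamma\int_{s_1}^{s_2}|s|\,ds\le\int_{s_1}^{s_2}|\sin| .\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:powers}
System \eqref{eq:powers} has a unique solution with $1<t_1<\dots<t_{k-1}<K$, and in this solution $K=K_k(r)$.
\end{lemma}
\begin{proof}
To such points associate the function $u$ that vanishes outside $[0,K]$, takes the values $\pm1$ on $[0,K]$, starts at $1$, and switches exactly at $t_1,\dots,t_{k-1}$. Testing with $p(t)=it^{i-1}$ shows that \eqref{eq:powers} means $\int_0^Kup=r\int_0^1p$ for all $p$ of degree less than $k$. By \eqref{eq:Theta} and \eqref{eq:orth}, there is a solution with $K=K_k(r)$.

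If $(u,K)$ and $(\tilde u,\tilde K)$ are two solutions with $\tilde K\le K$, then $u-\tilde u$ is orthogonal to these polynomials and $(u-\tilde u)u\ge0$ on $[0,K]$. The sign rule gives $u=\tilde u$.

For $k=2$, eliminating $t_1=(K+r)/2$ gives $(K-r)^2=2r(r-1)$, and the condition $t_1<K$ selects the root $K>r$.
\end{proof}

\section{Illustration}\label{sec:example}

\paragraph{Temperature control.} Consider the three-room model of \cite[Section~V]{ECC}, after the loss of the door and window of the first room. Up to a common positive factor,
\[
 h_X(a)=300|a_1|,\qquad h_Y(a)=200|a_1|+500|a_2|+500|a_3|+350|a_1+a_2+a_3| .
\]
We have $h_Y(a)\ge550|a_1|$, with equality at $a=(1,0,0)$. So $r=(550+300)/(550-300)=17/5$. The drift matrix is symmetric, with nonnegative off-diagonal entries and nonpositive column sums. For $t\ge0$, the matrix $e^{At}$ is therefore symmetric and entrywise nonnegative, with column sums $s_j\le1$. Hence
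\[
 h(e^{A^\top t}a)\le500\sum_js_j|a_j|+350\Big|\sum_ja_j\Big|+350\sum_j(1-s_j)|a_j|\le h(a).
\]
By Theorem~\ref{thm:extremal}(i), the quantitative resilience is exactly $1/\kappa=5/17\approx0.294$. The Lyapunov estimates reported in \cite{ECC} place it between $0.097$ and $2.79$.

\paragraph{A mechanical system.} Consider $\ddot\theta+c_1\dot\theta+c_0\theta=u_1+\dots+u_{100}$, with $|u_i|\le1$ and $c_0,c_1\ge0$. Losing one of the hundred actuators gives $r=50/49$, which would be a delay of about $2\%$ without drift. Theorem~\ref{thm:exact} gives
\[
 \kappa=K_2(50/49)=60/49,
\]
a delay of about $22\%$, for all values of $c_0$ and $c_1$. When $c_0=c_1=0$, a worst initial state is $(\theta,\dot\theta)=(50,-100)$. The nominal system brakes fully and stops at the origin at time $1$. With a net force of $98$, the malfunctioning system overshoots, reverses its force at time $55/49$, and arrives at time $60/49$.

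\paragraph{The cost of redundancy.} Let $(A,b)$ be a controllable pair in dimension $n\ge8$, where no eigenvalue of $A$ has a positive real part. Install $M\ge3$ identical actuators, each with range $[-1,1]b$, and lose one of them. Then $\nu=\ell=n$ and $r-1=2/(M-2)$. By Theorem~\ref{thm:main}, $\kappa\le2$ forces $\Phi_n(r-1)\le16$. The term $j=\lfloor n/8\rfloor$ of this maximum gives
\[
 M\ge2+2\cdot4^{\lfloor n/8\rfloor}.
\]
Conversely, $M\ge2+2\cdot25^n$ gives $\Phi_n(r-1)\le1/25$, so that $\kappa\le2$. For every such system, the number of identical actuators needed to guarantee at most a doubling of the reach time is thus exponential in $n$.

\section{Conclusion}

We have quantified the resilience of linear systems with drift whose remaining actuators strictly overpower the lost ones. Unless an exponentially unstable mode is excited, the slowdown lies between the driftless Maximax Minimax Quotient $r$ and $\frac{\pi^2}4n^2r$, and a causal controller meets the upper bound. For every admissible pair of input sets, the worst finite value of $\kappa-1$ has order $\Phi_n(r-1)$. With symmetric box constraints and $\nu=\ell$, a finite slowdown equals $K_\ell(r)$ whenever the excited modes are real or $\ell\le2$.

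We have not determined the exact constant for nonreal modes with $\ell\ge3$. There, Theorem~\ref{thm:main} and Lemma~\ref{lem:test} give $\kappa-1\le400\big(K_\ell(r)-1\big)$ whenever $\kappa$ is finite. We conjecture that Theorem~\ref{thm:exact}(i) remains true in this case.

\end{document}
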